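\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf A polynomial lower bound on LMI size for robust performance with one repeated parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a known linear system, the closure of the set of gramians is a semidefinite cone whose dual is the KYP lemma. We show that one time-invariant uncertain parameter can make this set expensive even to approximate. Take a first-order FIR plant with $m\ge66$ inputs and one repeated scalar uncertainty. Consider any linear matrix inequality that is affine in the performance weight and gives the squared worst-case $\mathcal H_\infty$ norm within $\eps$ for all normalized weights. Its size is at least $\eps^{-\beta}$, for every $\beta<(m-65)/(28m-428)$ and all small $\eps$. Gridding needs size $O(\eps^{-1/2})$, and the best exponent remains open. For gramian sets over a compact semialgebraic set of frequencies and parameters, again with $m\ge66$, we obtain a dichotomy. Size $O(\log(1/\eps))$ suffices in dimension at most one, and a power of $1/\eps$ is necessary in every higher dimension. The obstruction comes from the Cauchy--Schwarz inequality over the quaternions.
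\end{abstract}

\section{Introduction}
Robustness analysis by linear matrix inequalities (LMIs) has a simple primal explanation. You, Gattami and Doyle \cite{YGD} showed that the closure of the set of gramians of a stable system is a slice of the semidefinite cone. The Kalman--Yakubovich--Popov (KYP) lemma \cite{Rantzer} follows by duality. Time-varying perturbations fit the same scheme, because they impose LMIs on the gramian.

Time-invariant uncertainty is handled instead by sequences of LMIs, built from grids, dynamic multipliers, parameter-dependent Lyapunov functions or sums of squares \cite{Bliman,Scherer}. Their size grows with the required accuracy. Some growth is to be expected. Scheiderer \cite{Scheiderer} found convex semialgebraic sets with no exact semidefinite representation, and more examples appear in \cite{Fawzi,BKT}. In particular, Fawzi's theorem \cite{Fawzi} covers a matrix positivity problem in two real variables.

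These results do not say how fast the size must grow. The disc has no exact linear description, yet it is approximated within $\eps$ by a linear program of size $O(\log(1/\eps))$ \cite{BTN}. A similar construction for uncertain systems would serve almost as well as an exact KYP lemma. The natural place to look for one is the case of a single parameter, where the only nonlinear variables are the parameter and the frequency.

We prove that no such construction exists, already in this case. The plant is fixed and explicit, and the lower bound is a power of $1/\eps$. It covers primal relaxations of the gramian set, dual tests that are affine in the performance weight, and bounded real lemmas that are affine in the output matrix. The number of parameters cannot be reduced, since with none the KYP lemma is exact. The bound concerns one LMI that serves all weights. It does not restrict algorithms, such as branch and bound, that rebuild the LMI for each weight.

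The closest quantitative results are lower bounds on semidefinite formulations of combinatorial problems \cite{LRS,KL,PP} and of separable states \cite{GHR}. Those bounds grow with the dimension, and they stay bounded when the dimension is fixed and $\eps\to0$. From this literature we take the factorization theorem \cite{GPT}, the rescaling of factors \cite{BDP}, and the idea of replacing a factor by a smoother one \cite{LRS,KL}. The idea of magnifying a neighborhood of one point is from \cite{Scheiderer}. The new step is to extend one factor, given at a single point, to a band-limited function that still nearly vanishes wherever the slack does. This takes the place of smoothing in the frequency and the parameter.

\subsection{Notation}
$\mathbb H^N$ and $\mathbb H^N_+$ are the Hermitian and the positive semidefinite $N\times N$ matrices, and $\mathbb T$ is the unit circle. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. System data may be complex, as in \cite{YGD}. Constants implied by $O(\cdot)$ and $\lesssim$ depend only on the fixed problem data. In the appendix they depend only on $m$.

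\section{Gramians with one uncertain parameter}
For an input $\mathbf u\in l_2^m$, consider the signal
\[
\mathbf e=(\mathbf u,\ \lambda\mathbf u,\ \zeta\mathbf u,\ \lambda\zeta\mathbf u),
\]
where $\lambda$ is the unit delay and $\zeta$ is an uncertain scalar. Put $E(\lambda,\zeta)=(1,\lambda,\zeta,\lambda\zeta)^T\otimes I_m$. An output $C\mathbf e$ has transfer function
\[
CE=C_0+\lambda C_1+\zeta(C_2+\lambda C_3).
\]
Let $\chi(s)=(1+is)/(1-is)$. We call a compact subset $\Omega$ of the closed unit bidisc \emph{admissible} if it contains $\chi([-1,1])^2$. Define
\begin{align*}
\mathcal G_\Omega&=\conv\{Euu^*E^*:(\lambda,\zeta)\in\Omega,\ |u|=1\},\\
\mu_\Omega(Q)&=\max_{V\in\mathcal G_\Omega}\Tr(QV).
\end{align*}
Then $\mu_\Omega(C^*C)=\max_\Omega\|CE\|^2$. In each of the following examples, $\Omega$ is admissible and this number is the squared worst-case $\mathcal H_\infty$ norm. Moreover, $\mathcal G_\Omega$ is the closed convex hull of the gramians $\sum_ke_ke_k^*$ of unit energy inputs. This follows from Parseval's identity and the truncated sinusoids used in \cite{YGD}.

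\begin{example}[Real parameter]
Let $\zeta=\chi(\delta)$ with $\delta\in[-1,1]$ constant. This is a well-posed linear fractional model with one repeated real parameter, and $\Omega=\mathbb T\times\chi([-1,1])$.
\end{example}
\begin{example}[Scalar LTI block]
Let $\zeta$ be a scalar LTI system of $\mathcal H_\infty$ norm at most one. Then $\Omega$ is the product of $\mathbb T$ and the closed disc.
\end{example}
\begin{example}[Unknown delay, 2D system]
Let $\zeta$ be a constant delay of unknown length, or the second shift of a two-dimensional system. Then $\Omega=\mathbb T^2$.
\end{example}

A \emph{semidefinite set of size $N$} is a set of the form
\[
\{s:\ L(s,t)\succeq0\ \text{for some $t$ with }(s,t)\in\mathcal A\},
\]
where $\mathcal A$ is an affine subspace and $L$ is an affine map into $\mathbb H^N$. Auxiliary variables and equations are not counted, and the sizes of diagonal blocks add. A set \emph{approximates} another \emph{within $\eps$} if every point of either is at Euclidean distance at most $\eps$ from some point of the other.

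An \emph{$\eps$-accurate test} for a function $\mu$ is a semidefinite set $\mathcal T$ of pairs $(Q,\gamma)$ such that, whenever $0\preceq Q\preceq I$,
\[
\gamma\ge\mu(Q)+\eps\ \Rightarrow\ (Q,\gamma)\in\mathcal T\ \Rightarrow\ \gamma\ge\mu(Q)-\eps .
\]
The standard gridding argument gives an upper bound.

\begin{proposition}\label{prop:grid}
Let $G_\theta$ be a system whose state-space matrices are $C^2$ in $\theta$ on a compact interval, with Schur stable state matrix for every $\theta$. Then $\mu(Q)=\max_\theta\|Q^{1/2}G_\theta\|_\infty^2$ has an $\eps$-accurate test of size $O(\eps^{-1/2})$.
\end{proposition}
\begin{proof}
For a fixed frequency and unit vector $u$, the function $\theta\mapsto|Q^{1/2}G_\theta u|^2$ has a second derivative that is bounded uniformly in the frequency, $u$ and $Q$. On a grid of spacing $\rho$ containing the endpoints, its maximum is therefore missed by $O(\rho^2)$. Take $\rho$ to be a small multiple of $\sqrt\eps$ and impose the KYP inequality at every grid point.
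\end{proof}

This covers all three examples, since in the last two the maximum principle lets us take $\zeta=e^{i\theta}$.

Can a better construction reduce the size to a power of $\log(1/\eps)$? The answer depends on a question about matrix polynomials. Let $\mathcal P$ be the set of real symmetric $m\times m$ matrix polynomials $P(x)$ of degree at most two in $x\in\R^2$ that are positive semidefinite on all of $\R^2$ and have all coefficients in $[-1,1]$. A \emph{factorization of size $N$ and error $\eps$} consists of matrices $A(x,u),B(P)\in\mathbb H_+^N$ with
\begin{equation}\label{eq:fact}
\big|\Tr\big(A(x,u)B(P)\big)-u^TP(x)u\big|\le\eps
\end{equation}
for all $x\in[-1,1]^2$, all unit vectors $u\in\R^m$ and all $P\in\mathcal P$. No regularity of $A$ or $B$ is assumed. Put
\[
\beta_m=\frac{m-65}{28m-428}.
\]
The following lemma is the main technical result. It is proved in the appendix.

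\begin{lemma}\label{lem:key}
Let $m\ge66$ and $0<\beta<\beta_m$. For all sufficiently small $\eps$, every factorization of error $\eps$ has size at least $\eps^{-\beta}$.
\end{lemma}

Because the inequality $\beta<\beta_m$ is strict, constant factors in the size or the error do not affect the conclusion. We pass from LMIs to factorizations by the theorem of Gouveia, Parrilo and Thomas \cite{GPT}, in the following form.

\begin{proposition}\label{prop:gpt}
Let $\mathcal R$ be a nonempty semidefinite set of size $N$. One can assign matrices $X_s\in\mathbb H_+^{N+1}$ to the points $s\in\mathcal R$, and $Y_\ell\in\mathbb H_+^{N+1}$ to the affine functions $\ell$ that are nonnegative on $\mathcal R$, so that $\ell(s)=\Tr(X_sY_\ell)$.
\end{proposition}
\begin{proof}
Replace $\mathcal A$ by the affine hull of the feasible pairs $(s,t)$. Compress $L$ to the orthogonal complement of the common kernel of its feasible values. The feasible set is unchanged, and an average of finitely many feasible pairs is now strictly feasible. Conic duality gives $\ell(s)=\Tr(ZL(s,t))+r$ on $\mathcal A$, with $Z\succeq0$ and $r\ge0$. Take $Y_\ell=Z\oplus r$ and $X_s=L(s,t)\oplus1$ for a feasible $t$.
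\end{proof}

\begin{proposition}\label{prop:transfer}
Suppose that each $P\in\mathcal P$ has an $L_0$-Lipschitz affine function $\ell_P$ that is nonnegative on a set $\mathcal G$. Suppose that each $(x,u)$ has a point $V\in\mathcal G$ and a number $0<\varrho\le9$ with
\[
|\varrho\,\ell_P(V)-u^TP(x)u|\le\tau\quad\text{for all }P.
\]
If a semidefinite set $\mathcal R$ of size $N$ approximates $\mathcal G$ within $\eps$, there is a factorization of size $N+1$ and error $\tau+18L_0\eps$.
\end{proposition}
\begin{proof}
The functions $\ell_P+L_0\eps$ are nonnegative on $\mathcal R$. Evaluate them at a point of $\mathcal R$ within $\eps$ of $V$, apply Proposition~\ref{prop:gpt}, and multiply the factor of that point by $\varrho$.
\end{proof}

\section{Robust $\mathcal H_\infty$ analysis and the KYP lemma}
We can now bound the dual, primal and bounded real forms of the analysis problem.

\begin{theorem}\label{thm:main}
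Let $m\ge66$ and $0<\beta<\beta_m$, and let $\Omega$ be admissible. The following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] Every $\eps$-accurate test for $\mu_\Omega$ has size at least $\eps^{-\beta}$.
\item[(b)] Every semidefinite set that approximates $\mathcal G_\Omega$ within $\eps$ has size at least $\eps^{-\beta}$.
\item[(c)] Let $\mathcal B=\{C\in\C^{4m\times4m}:\max_\Omega\|CE\|\le1\}$. Every semidefinite set $\mathcal R$ with $(1-\eps)\mathcal B\subseteq\mathcal R\subseteq\mathcal B$ has size at least $\eps^{-\beta/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $x\in\R^2$ and a unit vector $u\in\C^m$, put $e=E(\chi(x_1),\chi(x_2))u$, so that $|e|=2$. We have
\[
\frac{1+\chi(s)}2=\frac1{1-is},\qquad\frac{\chi(s)-1}{2i}=\frac s{1-is}.
\]
Hence $(u,x_1u,x_2u)/((1-ix_1)(1-ix_2))$ is a fixed linear function of $e$. It follows that there is a Hermitian $H_P$, linear in $P$, with
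\begin{equation}\label{eq:H}
\varrho\,e^*H_Pe=u^*P(x)u,\qquad\varrho=(1+x_1^2)(1+x_2^2).
\end{equation}
For $P\in\mathcal P$, continuity gives $E^*H_PE\succeq0$ on all of $\mathbb T^2$. Fix $\kappa>0$ with $\kappa\|H_P\|\le1$ on $\mathcal P$, and let $Q_P=(I-\kappa H_P)/2$. Then $0\preceq Q_P\preceq I$, and $\|Q_P^{1/2}E\|^2\le2$ on $\mathbb T^2$. By the maximum principle, $\mu_\Omega(Q_P)\le2$.

From now on take $x\in[-1,1]^2$ and $u$ real. Then $ee^*\in\mathcal G_\Omega$ and $\varrho\le4$.

(a) Append the constraints $0\preceq Q\preceq I$ to the test, which adds $8m$ to its size. The resulting set contains every $(Q_P,2+\eps)$, and the function $\gamma+\eps-e^*Qe$ is nonnegative on it. The value of this function at $(Q_P,2+\eps)$ is $2\eps+\kappa e^*H_Pe/2$. After multiplication by $2\varrho/\kappa$, Proposition~\ref{prop:gpt} and \eqref{eq:H} give a factorization of error $O(\eps)$. Apply Lemma~\ref{lem:key}.

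(b) Apply Proposition~\ref{prop:transfer} with $\ell_P(V)=(4-2\Tr(Q_PV))/\kappa$, $V=ee^*$ and $\tau=0$, and then Lemma~\ref{lem:key}.

(c) Let $C_P=\frac12(I-\sqrt\eps H_P)^{1/2}$. As above, $C_P\in\mathcal B$, so $(1-\eps)C_P\in\mathcal R$. The function $1-\frac12\operatorname{Re}(e^*Ce)$ is nonnegative on $\mathcal B$. Its value at $(1-\eps)C_P$ is $\sqrt\eps\,e^*H_Pe/8+O(\eps)$. After multiplication by $8\varrho/\sqrt\eps$, Proposition~\ref{prop:gpt} gives a factorization of error $O(\sqrt\eps)$. Apply Lemma~\ref{lem:key}.
\end{proof}

In each of the three examples, the smallest size of an $\eps$-accurate test is thus $\eps^{-\Theta(1)}$, which is exponential in the number of correct digits. No choice of multiplier basis, Lyapunov basis or slack variables avoids this, as long as the choice is made before the weight is known.

\section{Extended frequency sets}
The generalized KYP lemma \cite{IH} treats frequencies on arcs of circles and lines. We next determine which sets of frequencies and parameters allow a small approximate version.

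Let $\Omega\subset\R^d$ be nonempty, compact and semialgebraic, and fix $r\ge1$. Let $E(\sigma)$ be the column of all monomials of degree at most $r$ in $\sigma\in\R^d$, tensored with $I_m$. Put
\[
\mathcal G=\conv\{E(\sigma)uu^*E(\sigma)^*:\sigma\in\Omega,\ |u|=1\}.
\]

\begin{theorem}\label{thm:dim}
If $\dim\Omega\le1$, then $\mathcal G$ is approximated within $\eps$ by a semidefinite set of size $O(\log(1/\eps))$. If $\dim\Omega\ge2$, $m\ge66$ and $0<\beta<\beta_m$, then for all small $\eps$ every such approximation has size at least $\eps^{-\beta}$.
\end{theorem}
\begin{proof}
Suppose $\dim\Omega\le1$. By cell decomposition and Puiseux's theorem \cite{BCR}, $\Omega$ is a finite union of sets $\psi([-1,1])$, with $\psi$ analytic near $[-1,1]$. Each $E(\psi(s))$ is approximated uniformly, within a small multiple of $\eps$, by a polynomial of degree $n=O(\log(1/\eps))$. Substitute $s=\cos\theta$ and multiply by $e^{-in\theta}$. The result is an FIR frequency response $G$ of order $2n$.

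By the closure lemma and the rank one decomposition in \cite{YGD}, the cone generated by the matrices $Guu^*G^*$ is a linear image of a semidefinite cone of size $O(n)$, on which the input energy is a linear function. Sum these cones over the finitely many arcs, and require the total input energy to be one. This gives the approximation.

Suppose $\dim\Omega\ge2$. Some coordinate projection of $\Omega$ to the plane has interior, so there is an affine map $\pi$ with $\pi(\Omega)\supseteq[-1,1]^2$. Since $r\ge1$, there is a Hermitian $H_P$, linear in $P$, with $E(\sigma)^*H_PE(\sigma)=P(\pi(\sigma))$. Apply Proposition~\ref{prop:transfer} with $\ell_P(V)=\Tr(H_PV)$, $\varrho=1$ and $\tau=0$, and then Lemma~\ref{lem:key}.
\end{proof}

The same lemma gives a quantitative form of Fawzi's theorem \cite{Fawzi} when one party is a single qubit and the other has large fixed dimension. A separable state is a convex combination of projections onto unit product vectors.

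\begin{corollary}
Let $m\ge66$ and $0<\beta<\beta_m$. For all small $\eps$, a semidefinite set that approximates the separable states on $\C^2\otimes\C^{2m}$ within $\eps$ has size at least $\eps^{-\beta/2}$.
\end{corollary}
\begin{proof}
Identify $\C^{2m}$ with $\C^2\otimes\C^m$. Put $t=x_1+ix_2$ and $\psi=(1,t)/\sqrt{1+|t|^2}$. Since $P$ has degree at most two in each of $t$ and $\bar t$, there is a Hermitian $H_P$, linear in $P$, whose quadratic form at $\psi\otimes\psi\otimes u$ is $u^*P(x)u/(1+|t|^2)^2$. By continuity this form is nonnegative at $\psi\otimes\psi\otimes u$ for every $\psi$.

Write a unit product vector as $\psi\otimes(\psi\otimes u+w)$, with $|\psi|=1$ and $w\perp\psi\otimes\C^m$. At this vector the form of $H_P$ is at least $-K|w|$, for a constant $K$. The projection $\Pi$ onto the antisymmetric part of the first two factors has form $|w|^2/2$. So
\[
H_P+\eps^{1/2}I+K^2\eps^{-1/2}\Pi
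\]
defines a nonnegative linear function on the separable states. Proposition~\ref{prop:transfer} applies with $\varrho=(1+|t|^2)^2$, $L_0=O(\eps^{-1/2})$ and $\tau=O(\eps^{1/2})$. Lemma~\ref{lem:key} finishes the proof.
\end{proof}

\section{Conclusion}
Small semidefinite descriptions of gramians depend on the frequency set being a curve. With sufficiently many inputs, one further time-invariant variable forces a size that is a power of $1/\eps$, for a fixed plant and for every LMI of the kinds considered here.

We have not found the best exponent. Its supremum over plants with one real parameter lies between $1/28$ and $1/2$. Our proof also leaves open plants with few inputs and uncertainty that is not repeated.

\section{Appendix: Proof of the key lemma}

\subsection{Preliminaries}
A function on $\R^d$ has \emph{bandwidth} $n$ if it is the Fourier transform of a finite, possibly matrix-valued, measure supported in $[-n,n]^d$. Bandwidths add under multiplication. For such a function $W$, Bernstein's inequality states that $\sup\|\partial_lW\|_F\le n\sup\|W\|_F$ for every coordinate $l$.

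The next fact is a version of the rescaling in \cite{BDP}.

\begin{proposition}\label{prop:scale}
Given finitely many $A_i,B_j\in\mathbb H_+^N$, we can arrange that $\Tr A_i\le N$ and $\Tr B_j\le\max_i\Tr(A_iB_j)$, without changing any $\Tr(A_iB_j)$.
\end{proposition}
\begin{proof}
Compress all matrices to the range of $\sum A_i$, and let $\bar A$ maximize the determinant on $\conv\{A_i\}$. First-order optimality gives $\Tr(\bar A^{-1}A_i)\le N$. Use $\bar A^{-1/2}A_i\bar A^{-1/2}$ and $\bar A^{1/2}B_j\bar A^{1/2}$, padded with zeros.
\end{proof}

Let $\mathbb K\cong\R^4$ be the quaternions, with units $\mathsf i,\mathsf j,\mathsf k$. For $h>0$, $y\in\R^2$ and $w\in\mathbb K^2\cong\R^8$, put
\begin{align*}
\omega_h(y)&=(y_1+h\mathsf i,\ y_2+h\mathsf j)^T,\\
f_h(y,w)&=|\omega_h(y)|^2|w|^2-|\omega_h(y)^*w|^2 .
\end{align*}
This is a real quadratic form in $w$ whose coefficients have degree two in $y$. It is nonnegative by the Cauchy--Schwarz inequality, and it is not identically zero. For $z\in\mathbb K$,
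\begin{equation}\label{eq:f}
f_h(y,\omega_h(y)z)=0,\qquad f_h(hy,h^2w)=h^6f_1(y,w).
\end{equation}
Cauchy--Schwarz forms are a known source of nonnegative forms that are not sums of squares \cite{GT,Saunderson}. The pair $(y_1+\mathsf i,y_2+\mathsf j)$ is the one Ojanguren and Sridharan \cite{OS} used to construct a non-free projective module, and the next lemma rests on the same failure of commutativity.

Below, $\E_y$ is the mean over $[-1,1]^2$ and $\E_z$ is the mean over the unit ball of $\mathbb K$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $q(y,w)=q_0(y)+q_1(y)w$ take values in a real Euclidean space, where $\deg q_0\le4$ and the real-linear map $q_1(y)$ is affine in $y$. Then
\[
\sup_{[-1,1]^{10}}|q|^2\lesssim\E_y\E_z\,|q(y,\omega_1(y)z)|^2,
\]
with an absolute constant.
\end{lemma}
\begin{proof}
By summing over coordinates we may assume $q$ is scalar. Such polynomials form a finite-dimensional space, so it suffices to show that $q=0$ when the right side vanishes.

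Taking $z=0$ gives $q_0=0$. Write $q_1(y)w=\operatorname{Re}(gw_1+g'w_2)$, where $g=g_0+g_1y_1+g_2y_2$ has coefficients in $\mathbb K$, and similarly $g'$. Vanishing for all $z$ means
\[
g\,(y_1+\mathsf i)+g'(y_2+\mathsf j)=0 .
\]
The quadratic terms give $g_1=g_2'=0$ and $g_1'=-g_2$. The linear terms give $g_0=g_2\mathsf j$ and $g_0'=-g_2\mathsf i$. The constant term is then $g_2(\mathsf{ji}-\mathsf{ij})=-2g_2\mathsf k$. Hence $g_2=0$, and all coefficients vanish.
\end{proof}

\subsection{Technical lemmas}
The first lemma is a standard velocity averaging estimate; compare \cite{GLPS}. It is the reason we need many inputs.

\begin{lemma}[Averaging]\label{lem:avg}
Let $p>8$. Let $A(x,v,\xi)\in\mathbb H^N_+$ be Borel on $[-1,1]^2\times\R^8\times[0,1]^p$ and $2\pi$-periodic in each coordinate of $v$, with $\Tr A\le N$. For $M\in[0,1/p]^{8\times p}$ put
\[
A_M(x,v)=\int_{[0,1]^p}A(x,v+M\xi,\xi)\,d\xi .
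\]
Let $\hat A_M(x,\nu)$, $\nu\in\mathbb Z^8$, be its Fourier coefficients in $v$. For every integer $D\ge1$ there is an $M$ for which
\[
\eta(x)=\sum_{|\nu|_\infty>D}\|\hat A_M(x,\nu)\|_F
\]
satisfies $\int\eta(x)\,dx\lesssim ND^{4-p/2}$, with a constant depending only on $p$.
\end{lemma}
\begin{proof}
We have $\hat A_M(x,\nu)=\int\hat A(x,\nu,\xi)e^{i\nu^TM\xi}d\xi$. Choose $M$ uniformly at random. For $\nu\ne0$, the $p$ coordinates of $M^T\nu$ are independent, and each has density at most $p/|\nu|_\infty$. Plancherel's theorem in $\xi$ gives
\[
\E_M\|\hat A_M(x,\nu)\|_F^2\lesssim|\nu|_\infty^{-p}\int\|\hat A(x,\nu,\xi)\|_F^2\,d\xi .
\]
By Parseval's identity and $\|A\|_F\le N$, the integrals on the right sum over $\nu$ to at most $N^2$. The Cauchy--Schwarz inequality now gives
\[
\E_M\eta(x)\lesssim N\Big(\sum_{|\nu|_\infty>D}|\nu|_\infty^{-p}\Big)^{1/2}\lesssim ND^{4-p/2}.
\]
Integrate over $x$ and take an $M$ that does at least as well as the mean.
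\end{proof}

The second lemma extends vectors from one well-chosen point, at the cost of a constant factor in a given family of norms. The bandwidth depends only logarithmically on the condition number.

\begin{lemma}[Extension]\label{lem:ext}
Let $\Gamma:\R^d\to\mathbb H^N$ have bandwidth $D$ and satisfy $I\preceq\Gamma\preceq4^JI$, where $J\ge1$ is an integer. There are a point $b_0\in[-\frac12,\frac12]^d$ and a matrix function $T$ of bandwidth $N(J+1)(D+40J)$ such that $T(b_0)=I$ and
\[
T(b)^*\Gamma(b)T(b)\preceq100\,\Gamma(b_0)\quad\text{for all }b\in\R^d .
\]
\end{lemma}
\begin{proof}
Put $F=\sum_{j=0}^J2^j(\Gamma+4^jI)^{-1}$. For $t\in[1,4^J]$ and $r_j=2^j/\sqrt t$,
\[
\sqrt t\sum_{j=0}^J\frac{2^j}{t+4^j}=\sum_{j=0}^J\frac1{r_j+r_j^{-1}}\in[2/5,\,4].
\]
The lower bound holds because some $r_j$ lies in $[1,2]$. The upper bound follows by summing $\min(r_j,r_j^{-1})$. Therefore
\begin{equation}\label{eq:F}
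F\Gamma F\preceq16I,\qquad F^{-2}\preceq\tfrac{25}4\Gamma .
\end{equation}
Let $k=40NJ(J+1)$ and
\[
\Delta(b)=\prod_{l=1}^d\Big(\frac{\sin b_l}{b_l}\Big)^{k}\ \prod_{j=0}^J\det(\Gamma(b)+4^jI).
\]
This function is nonnegative and tends to zero at infinity, so it attains a positive maximum at some $b_0$. The product of determinants varies by a factor of at most $4^{NJ(J+1)}$. If some $|b_l|\ge1/2$, the first product is at most $0.96^k<4^{-NJ(J+1)}$, so $\Delta(b)<\Delta(0)$. Hence $b_0\in[-\frac12,\frac12]^d$.

Define
\[
T(b)=\frac{\Delta(b)}{\Delta(b_0)}\,F(b)F(b_0)^{-1}.
\]
By Cramer's rule, $\Delta$ clears every denominator of $F$. So $T$ has bandwidth $k+(J+1)ND$. The inequality follows from $0\le\Delta(b)\le\Delta(b_0)$ and \eqref{eq:F}.
\end{proof}

\subsection{Main result}
We restrict a factorization to translates of $f_h$. Averaging over the extra inputs makes the first factor band-limited in eight input coordinates, although it stays arbitrary in $x$. Vanishing on the zeros of $f_h$ then becomes a band-limited constraint on the second factor, so Lemma~\ref{lem:ext} applies. At a scale where the extension is nearly polynomial, Lemma~\ref{lem:rigid} forces the product of the factors to be small. But that product has to reproduce $f_h$.

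\begin{proof}
We prove Lemma~\ref{lem:key}. Take a factorization of size $N$ and small error $\eps$. We may assume $N\le1/\eps$. Put
\begin{gather*}
p=m-9,\qquad s=p/2-4,\qquad L=\log(1/\eps),\\
h=\eps^{1/8}L\le1/4,\qquad D=\lceil(N/\eps)^{1/s}\rceil .
\end{gather*}

\emph{Step 1: Restriction.}
Let $b=(a,c)\in[-\frac12,\frac12]^2\times[-\frac12,\frac12]^8$ and $M\in[0,1/p]^{8\times p}$. On $\R\times\R^8\times\R^p=\R^m$, consider the quadratic form
\[
(u_0,v,\xi)\mapsto f_h(x-a,\ v-u_0c-M\xi).
\]
Its matrix lies in $\mathcal P$ after division by a constant depending only on $m$. Take $u$ proportional to $(1,v,\xi)$, with $v\in[-\pi,\pi)^8$ and $\xi\in[0,1]^p$. Rescaling the factors in \eqref{eq:fact} gives
\begin{multline}\label{eq:one}
\Tr\big(A(x,v,\xi)B(b,M)\big)\\=f_h(x-a,v-c-M\xi)+O(\eps).
\end{multline}
The polynomial on the right is Lipschitz on these sets, uniformly in $h$. So \eqref{eq:one} still holds if we replace each argument of $A$ and $B$ by a nearest point of a finite $\eps$-net. Then $A$ and $B$ are Borel and take finitely many values. By Proposition~\ref{prop:scale} we may assume $\Tr A\le N$ and $\Tr B\lesssim1$. Extend $A$ periodically in $v$.

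\emph{Step 2: Averaging.}
Fix the matrix $M$ given by Lemma~\ref{lem:avg}, and write $B(b)=B(b,M)$. Our choice of $D$ gives $\int\eta\,dx\lesssim\eps$. If $|v|_\infty\le2$, then $v+M\xi\in(-\pi,\pi)^8$, so \eqref{eq:one} gives
\[
\Tr\big(A_M(x,v)B(b)\big)=f_h(x-a,v-c)+O(\eps).
\]
Where $\eta(x)\le1$, define
\[
\tilde A(x,v)=\eta(x)I+\sum_{|\nu|_\infty\le D}\hat A_M(x,\nu)e^{i\nu^Tv}.
\]
There $A_M\preceq\tilde A\preceq A_M+2\eta(x)I$ for almost every $v$. Where $\eta(x)>1$, put $\tilde A=0$. By continuity in $v$, we have $0\preceq\tilde A\preceq3NI$ everywhere, and
\begin{equation}\label{eq:two}
\big|\Tr\big(\tilde A(x,v)B(b)\big)-f_h(x-a,v-c)\big|\lesssim\eps+\eta(x)
\end{equation}
for $x\in[-1,1]^2$, $|v|_\infty\le2$ and $b\in[-\frac12,\frac12]^{10}$. When $\eta(x)>1$, this holds because $f_h$ is bounded on these sets.

\emph{Step 3: Extension.}
For all $b=(a,c)\in\R^{10}$, define
\[
\Gamma(b)=I+\frac1\eps\int_{[-1,1]^2}\E_z\,\tilde A\big(x,\ c+h\,\omega_h(x-a)z\big)\,dx .
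\]
Then $I\preceq\Gamma\preceq(1+12N/\eps)I$. Each exponential in $\tilde A$ contributes frequencies at most $D$ in $c$, and at most $2hD\le D$ in $a$. So $\Gamma$ has bandwidth $D$.

For $b\in[-\frac12,\frac12]^{10}$, the point $v=c+h\,\omega_h(x-a)z$ satisfies $|v|_\infty\le1$. By \eqref{eq:f}, it also satisfies $f_h(x-a,v-c)=0$. Integrating \eqref{eq:two} therefore gives $\Tr(\Gamma(b)B(b))\lesssim1$.

Apply Lemma~\ref{lem:ext} with $J=O(L)$. Write $b_0=(a_0,c_0)$, and put $W(b)=T(b)B(b_0)^{1/2}$. Then $W(b_0)=B(b_0)^{1/2}$, the function $W$ has bandwidth $n$ with $1\le n\lesssim NDL^2$, and
\begin{equation}\label{eq:W}
\|W(b)\|_F^2\le\Tr\big(W(b)^*\Gamma(b)W(b)\big)\lesssim1
\end{equation}
for all $b\in\R^{10}$.

\emph{Step 4: Magnification.}
Let $(Y,Z)$ be uniform on $[-1,1]^2\times[-1,1]^8$, and put $x=a_0+hY$ and $v=c_0+h^2Z$. Define the random function
\[
\phi(y,w)=h^{-3}\,\tilde A(x,v)^{1/2}\,W(x-hy,\ v-h^2w).
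\]
At $(y,w)=(Y,Z)$, the argument of $W$ is $b_0$. By \eqref{eq:f} and \eqref{eq:two},
\[
\|\phi(Y,Z)\|_F^2=f_1(Y,Z)+O\big(h^{-6}(\eps+\eta(x))\big).
\]
The point $x$ lies in $[-1,1]^2$ and has density at most $h^{-2}$, so $\E\eta(x)\lesssim\eps h^{-2}$. Now $\eps h^{-8}=L^{-8}\to0$, while $\E f_1(Y,Z)$ is a positive absolute constant. For small $\eps$ we obtain
\begin{equation}\label{eq:big}
\E\|\phi(Y,Z)\|_F^2\gtrsim1 .
\end{equation}

Next choose $y$ and $z$ uniformly as in Lemma~\ref{lem:rigid}, independently of each other and of $(Y,Z)$. Put
\[
a=x-hy,\qquad c=v-h^2\omega_1(y)z,\qquad b=(a,c).
\]
Then $v=c+h\,\omega_h(x-a)z$, as in the definition of $\Gamma$. Conditionally on $(x,z)$, the point $b$ has density at most $h^{-18}$. It always lies in the fixed box
\[
\mathcal X=\{|a-a_0|_\infty\le2h,\ |c-c_0|_\infty\le3h^2\},
\]
whose volume is $O(h^{18})$. Using $\tilde A\succeq0$, the density bound for $x$, and \eqref{eq:W}, we get
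\begin{align}
&\E\|\phi(y,\omega_1(y)z)\|_F^2\nonumber\\
&\quad\le h^{-6}h^{-2}h^{-18}\int_{\mathcal X}\eps\Tr(W^*\Gamma W)\,db\ \lesssim\ \eps h^{-8}.\label{eq:small}
\end{align}

\emph{Step 5: Rigidity.}
We claim that
\begin{equation}\label{eq:claim}
Nn^6h^2\gtrsim1 .
\end{equation}
This is clear if $n^2h>1$, so assume $n^2h\le1$. Fix $(Y,Z)$. The matrix $\tilde A(x,v)^{1/2}$ does not depend on $(y,w)$, and its norm is at most $\sqrt{3N}$. By \eqref{eq:W} and Bernstein's inequality, every derivative of $\phi$ of order $j$ in $y$ and order $l$ in $w$ has norm
\[
O\big(\sqrt N\,h^{-3}(nh)^j(nh^2)^l\big).
\]
On the region $|y|_\infty\le1$, $|w|_\infty\le2$, make three Taylor expansions at the origin.
\begin{itemize}
\item Replace $\phi$ by $\phi(y,0)+\partial_w\phi(y,0)w$. The error is $O(\sqrt Nn^2h)$.
\item Expand $\phi(y,0)$ to degree four. The error is $O(\sqrt Nn^5h^2)$.
\item Expand $\partial_w\phi(y,0)$ to degree one. The error is $O(\sqrt Nn^3h)$.
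\end{itemize}
Thus $\phi$ is within $O(\sqrt Nn^3h)$ of a polynomial of the form in Lemma~\ref{lem:rigid}, where complex matrices with the Frobenius norm are viewed as a real Euclidean space. The region contains $(Y,Z)$ and all the points $(y,\omega_1(y)z)$. Hence
\[
\|\phi(Y,Z)\|_F^2\lesssim\E_y\E_z\|\phi(y,\omega_1(y)z)\|_F^2+Nn^6h^2 .
\]
Take the mean over $(Y,Z)$. By \eqref{eq:big} and \eqref{eq:small}, $1\lesssim L^{-8}+Nn^6h^2$. This proves \eqref{eq:claim} for small $\eps$.

Finally, substitute $n\lesssim NDL^2$, $D\le2(N/\eps)^{1/s}$ and $h=\eps^{1/8}L$ in \eqref{eq:claim}. We obtain
\[
N^{7+6/s}\gtrsim\eps^{-1/4+6/s}L^{-14}.
\]
Since $s=(m-17)/2$,
\[
\frac{1/4-6/s}{7+6/s}=\frac{s-24}{28s+24}=\beta_m .
\]
Therefore $N\ge\eps^{-\beta}$ for every $\beta<\beta_m$ and all sufficiently small $\eps$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{YGD} S. You, A. Gattami, and J. C. Doyle, ``Primal robustness and semidefinite cones,'' arXiv:1503.07561, 2015.
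\bibitem{Rantzer} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Systems Control Lett.}, vol. 28, 1996.
\bibitem{Bliman} P.-A. Bliman, ``A convex approach to robust stability for linear systems with uncertain scalar parameters,'' \emph{SIAM J. Control Optim.}, vol. 42, 2004.
\bibitem{Scherer} C. W. Scherer, ``LMI relaxations in robust control,'' \emph{Eur. J. Control}, vol. 12, 2006.
\bibitem{Scheiderer} C. Scheiderer, ``Spectrahedral shadows,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 2, 2018.
\bibitem{Fawzi} H. Fawzi, ``The set of separable states has no finite semidefinite representation except in dimension $3\times2$,'' arXiv:1905.02575, 2019.
\bibitem{BKT} M. Bodirsky, M. Kummer, and A. Thom, ``Spectrahedral shadows and completely positive maps on real closed fields,'' arXiv:2206.06312, 2022.
\bibitem{BTN} A. Ben-Tal and A. Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol. 26, 2001.
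\bibitem{LRS} J. R. Lee, P. Raghavendra, and D. Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' in \emph{Proc. STOC}, 2015.
\bibitem{KL} P. K. Kothari and A. D. Lin, ``Exponential lower bounds on semidefinite programming relaxations for CSPs,'' arXiv:2612.02300, 2026.
\bibitem{PP} N. Pelleriti and S. Pokutta, ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence,'' arXiv:2612.35578, 2026.
\bibitem{GHR} S. Gharibian, C. Hecht, and D. Rudolph, ``Semidefinite extension complexity of the separable set, with applications to approximate disentanglers,'' arXiv:2609.09033, 2026.
\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas, ``Lifts of convex sets and cone factorizations,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
\bibitem{BDP} J. Bri\"et, D. Dadush, and S. Pokutta, ``On the existence of 0/1 polytopes with high semidefinite extension complexity,'' \emph{Math. Program.}, vol. 153, 2015.
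\bibitem{IH} T. Iwasaki and S. Hara, ``Generalized KYP lemma: unified frequency domain inequalities with design applications,'' \emph{IEEE Trans. Automat. Control}, vol. 50, 2005.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{GT} J. Ge and Z. Tang, ``Isoparametric polynomials and sums of squares,'' \emph{Int. Math. Res. Not.}, 2023.
\bibitem{Saunderson} J. Saunderson, ``A convex form that is not a sum of squares,'' \emph{Math. Oper. Res.}, vol. 48, 2023.
\bibitem{OS} M. Ojanguren and R. Sridharan, ``Cancellation of Azumaya algebras,'' \emph{J. Algebra}, vol. 18, 1971.
\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, ``Regularity of the moments of the solution of a transport equation,'' \emph{J. Funct. Anal.}, vol. 76, 1988.
\end{thebibliography}

\end{document}
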